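\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\C}{{\mathbb C}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Stable phase retrievability and injectivity of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A phase retrievable quantum channel separates pure states, but it need not separate mixed states. Suppose that a channel retains at least a fraction $\alpha$ of the trace distance between any two pure states. We ask what fraction $\beta$ it must retain for arbitrary states. For Choi rank three nothing is guaranteed. For Choi rank two we prove that there is a bound independent of the dimensions, and that the best such bound is $\beta=2^{-1/(2\alpha^2)+O(1/\alpha)}$. If the input and output spaces have the same finite dimension, then the best bound is instead of order $\alpha^3$. One additional output dimension is enough to pass from the cubic law to the exponential one. As a by-product, the separation of two matrices of norm at most one is at least a constant times the cube of their pseudospectral separation, and the cube is optimal.
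\end{abstract}

\maketitle

\section{Introduction}

A quantum channel describes what becomes of the states of a system $H_A$ when they are transmitted to a system $H_B$. The channels in this paper are the maps on trace-class operators of the form
$$
\Phi(T)=\sum_{i=1}^r A_iTA_i^*,\qquad A_i\in B(H_A,H_B),\qquad \sum_{i=1}^rA_i^*A_i=I.
$$
The least possible number $r$ of Kraus operators is the Choi rank $Cr(\Phi)$.

Liu and Han \cite{LH} call $\Phi$ {\it phase retrievable} if $\Phi^*$ pulls some POVM on $H_B$ back to a phase retrievable operator valued frame. In finite dimensions this happens exactly when $\Phi$ is one-to-one on pure states. They show by an example that such a channel can fail to be injective, and they find a criterion for phase retrievability that is special to Choi rank two. Taken together, these two facts suggest a question: {\it if a channel with few Kraus operators keeps pure states apart, how far apart must it keep all states?} We measure the two properties as follows.

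\begin{defi} For a channel $\Phi$ with $\dim H_A\ge2$, let
$$
\alpha(\Phi)=\inf_{\rho\ne\rho'\ \rm pure}\frac{\|\Phi(\rho)-\Phi(\rho')\|_1}{\|\rho-\rho'\|_1},\qquad
\beta(\Phi)=\inf_{\rho\ne\rho'}\frac{\|\Phi(\rho)-\Phi(\rho')\|_1}{\|\rho-\rho'\|_1},
$$
where the second infimum is over all states. We call $\Phi$ {\it stably phase retrievable} if $\alpha(\Phi)>0$.
\end{defi}

Clearly $\beta\le\alpha\le1$, and we are looking for an inequality in the other direction.

Notations: Hilbert spaces are complex and separable. They may be infinite dimensional unless we say otherwise.
\begin{itemize}
\item $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ -- the operator, trace and Hilbert--Schmidt norms.
\item $x\otimes y$ -- the operator $z\mapsto\langle z,y\rangle x$, with $\rho_x=x\otimes x$.
\item $s(P)=\inf_{\|x\|=1}\|Px\|$ -- the lower bound of an operator $P$.
\item $P^+=(P^*P)^{-1}P^*$ and $\Pi_P=I-PP^+$, when $s(P)>0$ -- the canonical left inverse, of norm $1/s(P)$, and the orthogonal projection onto $(\operatorname{ran}P)^\perp$.
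\item $\dbar=\partial/\partial\bar z$ and $\langle z\rangle=(1+|z|^2)^{1/2}$ for $z\in\C$.
\item $c,C$ -- positive absolute constants, which may change from line to line.
\end{itemize}

\subsection{Phase Retrievable Channels}
The differences of states are, up to scaling, the traceless self-adjoint operators, and the differences of distinct pure states are those of rank two. By compactness, a finite dimensional phase retrievable channel is therefore stably phase retrievable; see \cite[Theorem 3.1]{HL}, and \cite{LHN} for related indices. The number $\beta(\Phi)$ is known as the expansion coefficient of the trace distance \cite{Hirche,IS}. The {\it supremum} of the ratio defining it can be computed on pure states \cite{Ruskai}, but we know of no earlier lower bound for the infimum in terms of pure states. Our starting point is the following criterion.

\begin{theo}[{\cite[Theorem 2.2]{LH}}]\label{thm-LH}
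A finite dimensional channel with Kraus operators $A_1,A_2$ is phase retrievable if and only if there is no $z\in\C$ at which $A_1+zA_2$ and $A_2-\bar zA_1$ both have a nonzero kernel.
\end{theo}

\subsection{Sylvester Equations and Separation}
When $Cr(\Phi)=2$, the equation $\Phi(T)=Y$ is a generalized Sylvester equation. In finite dimensions, uniqueness for such equations is governed by the Kronecker theory of pencils \cite{Chu,Kosir}, which gives no uniform estimates. For the ordinary equation $AX-XB=Y$ on a Hilbert space, the qualitative theory is due to Rosenblum \cite{Rosenblum} and to Davis and Rosenthal \cite{DR}.

For square matrices there are two standard quantities \cite{Varah,Demmel,Mitchell}:
$$
\sep(A,B)=\min_{X\neq0}\frac{\|AX-XB\|_2}{\|X\|_2},\qquad
\sep_\lambda(A,B)=\min_{z\in\C}\big(s(A-z)+s(B-z)\big).
$$
They play the roles of $\beta$ and $\alpha$. Varah \cite{Varah} showed that $\sep\le\sep_\lambda$, and the two agree for normal matrices. For general matrices, the usual lower bound for the separation in terms of pseudospectra involves the length of a separating contour \cite[Appendix]{Beattie}.

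\subsection{Injectivity and the Choi Rank}
Ch\'avez-Dom\'inguez and Isu \cite{CI} construct non-injective channels that separate all states of rank at most a given number. The next example shows that three Kraus operators suffice for this. Hence there is no positive lower bound for $\beta$ in terms of $\alpha$ in Choi rank three.

\begin{exam}\label{ex-three}
Let $k\ge2$ and $\omega=e^{2\pi i/(3k)}$. On $\C^{3k}$ let $Ue_j=e_{j+1}$ and $Ve_j=\omega^je_j$, with indices modulo $3k$. Then
$$\Phi(T)=\tfrac13(T+UTU^*+VTV^*)$$
separates all states of rank less than $k$, and is not injective. In particular $\alpha(\Phi)>0=\beta(\Phi)$.
\end{exam}

\begin{proof}
The matrices $U^aV^b$ form a basis of eigenvectors of $\Phi$, with eigenvalues $(1+\omega^a+\omega^{-b})/3$. So $\ker\Phi$ is spanned by $W=U^kV^k$ and $W^2$. Since $W^3$ is scalar and $\tr W=\tr W^2=0$, the unitary $W$ has three spectral projections, each of rank $k$. A nonzero element of $\ker\Phi$ is a traceless combination of them, so its rank is at least $2k$.
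\end{proof}

Choi rank one gives $\alpha=\beta=1$, so the question concerns Choi rank two. Let $b(\varepsilon)$ be the infimum of $\beta(\Phi)$ over all channels with $Cr(\Phi)\le2$ and $\alpha(\Phi)\ge\varepsilon$. Let $b_=(\varepsilon)$ be the same infimum restricted to $\dim H_A=\dim H_B<\infty$. We prove that, as $\varepsilon\to0$,
\begin{equation}\label{eq-main}
\log_2\frac1{b(\varepsilon)}=\frac1{2\varepsilon^2}+O\Big(\frac1\varepsilon\Big)
\qquad\text{and}\qquad
\frac{\varepsilon^3}9\le b_=(\varepsilon)\le C\varepsilon^3 .
\end{equation}
Section 2 contains the lower bounds for $\beta$, first for equal dimensions and then in general. They remain valid in the presence of an ancilla. The constant in the exponent comes from the fact that the two operators in Theorem \ref{thm-LH} correspond to antipodal points of a sphere. In Section 3 we construct channels that match both bounds, and we obtain the sharp comparison between $\sep$ and $\sep_\lambda$.

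\section{Injectivity of stably phase retrievable quantum channels}

In this section $\Phi$ has Kraus operators $A_1,A_2$. For a unit vector $\xi\in\C^2$ put
$$P_\xi=\xi_1A_1+\xi_2A_2,\qquad \xi^\perp=(-\bar\xi_2,\bar\xi_1).$$
Then $P_\xi,P_{\xi^\perp}$ are again Kraus operators of $\Phi$, and in particular they are contractions. The functions
$$p(\xi)=s(P_\xi),\qquad q(\xi)=s(P_{\xi^\perp})$$
depend only on the line $\C\xi$. We identify the set of lines with the unit sphere $S^2$, using the coordinate $z=\xi_2/\xi_1$ and the metric $4\langle z\rangle^{-4}|dz|^2$. Then $\xi\mapsto\xi^\perp$ is the antipodal map, and a change of Kraus pair is a rotation. Since $\|aA_1+bA_2\|^2\le|a|^2+|b|^2$, we have $|p(\xi)-p(\xi')|^2\le2-2|\langle\xi,\xi'\rangle|$. So $p$ is Lipschitz, and its Euclidean gradient in the coordinate $z$ satisfies
\begin{equation}\label{eq-lip}
|\nabla p|\le\langle z\rangle^{-2}\quad\text{almost everywhere.}
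\end{equation}
Define
$$\delta(\Phi)=\min_{S^2}\,(p+q).$$
In finite dimensions, the condition of Theorem \ref{thm-LH} says that $\delta(\Phi)>0$. The necessity argument of \cite{LH} has the following quantitative form.

\begin{lem}\label{lem-gap}
If $\alpha=\alpha(\Phi)$, then $\delta(\Phi)\ge\alpha/\sqrt{1+\alpha^2}$.
\end{lem}

\begin{proof}
We may assume that $\delta(\Phi)<1$. Let $\delta(\Phi)<t<1$, and choose $\xi$ and unit vectors $x,y$ with $\|P_\xi x\|+\|P_{\xi^\perp}y\|\le t$. From
$$\Phi(x\otimes y)=P_\xi x\otimes P_\xi y+P_{\xi^\perp}x\otimes P_{\xi^\perp}y$$
we get $\|\Phi(x\otimes y)\|_1\le t$, and taking the trace gives $|\langle x,y\rangle|\le t$. Multiply $y$ by a phase so that $\operatorname{Re}\langle x,y\rangle=0$. Then $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$ are unit vectors with $|\langle u,v\rangle|\le t$ and $\rho_u-\rho_v=x\otimes y+y\otimes x$. As $\|\rho_u-\rho_v\|_1=2(1-|\langle u,v\rangle|^2)^{1/2}$, we obtain $\alpha\le t/\sqrt{1-t^2}$. Now let $t\downarrow\delta(\Phi)$.
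\end{proof}

\subsection{The Case of $\dim H_A=\dim H_B$}
The following lemma holds in all dimensions and will also be used in the general case. For a trace-class operator $T$ on $H_A$, define its {\it defect} by
$$
d_T(\xi)=\|\Pi_{P_\xi}P_{\xi^\perp}T\|_1\quad\text{on the open set }\{p>0\}\subset S^2,
$$
and let $d(T)=\sup d_T$. We replace Rosenblum's contour integral by an area integral, as is done in the Helffer--Sj\"ostrand calculus \cite{Davies}. The defect accounts for the failure of left inverses to be holomorphic.

\begin{lem}\label{lem-inv}
Let $0<\delta\le\delta(\Phi)$, $0<a<\delta/2$ and $J_a=\int_a^{\delta-a}t(\delta-t)\,dt$. Then every trace-class $T$ satisfies
$$
\|T\|_1\le\frac{\|\Phi(T)\|_1}{2J_a}+\frac{\max\{d(T),d(T^*)\}}{a^2}.
$$
\end{lem}

\begin{proof}
Write $P=A_1+zA_2$ and $Q=A_2-\bar zA_1$. Then $P$ and $Q^*$ are holomorphic in $z$, $s(P)=\langle z\rangle p$, $s(Q)=\langle z\rangle q$, and
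\begin{equation}\label{eq-split}
\Phi(T)=PTA_1^*+A_2TQ^*.
\end{equation}
Let $\phi$ be the continuous function that equals $0$ for $t\le a$, equals $1$ for $t\ge\delta-a$, and has derivative $t(\delta-t)/J_a$ in between. Put $\chi=\phi\circ p$. Then $p\ge a$ on the support of $\chi$, and $q\ge a$ on the support of $1-\chi$. Hence
$$
F(z)=\chi\,P^+A_2T-(1-\chi)\,TA_1^*(Q^+)^*
$$
is a well defined, locally Lipschitz, trace-class valued function on $\C$. The identities $P^+P=I$ and $Q^*(Q^+)^*=I$ give
$$
zF(z)=T-\chi P^+A_1T-(1-\chi)TA_2^*(Q^+)^*=T+O(1/|z|).
$$
Green's formula on large discs, applied after pairing with a bounded operator, therefore shows that
\begin{equation}\label{eq-green}
\|T\|_1\le\frac1\pi\int_\C\|\dbar F\|_1\,dx\,dy .
\end{equation}

Direct differentiation gives
$$\dbar P^+=(P^*P)^{-1}A_2^*\Pi_P,\qquad \dbar\big((Q^+)^*\big)=-\Pi_QA_1(Q^*Q)^{-1}.$$
Using also \eqref{eq-split}, we find that almost everywhere
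\begin{align*}
\dbar F={}&(\dbar\chi)\,P^+\Phi(T)(Q^+)^*+\chi\,(P^*P)^{-1}A_2^*\Pi_PA_2T\\
&+(1-\chi)\,TA_1^*\Pi_QA_1(Q^*Q)^{-1}.
\end{align*}
The first term is supported where $a\le p\le\delta-a$. There $q\ge\delta-p$, and $|\dbar\chi|\le p(\delta-p)/(2J_a\langle z\rangle^2)$ by \eqref{eq-lip}. So its trace norm is at most $\langle z\rangle^{-4}\|\Phi(T)\|_1/(2J_a)$.

Next, $\langle z\rangle^2A_2=Q+\bar zP$, so that $\Pi_PA_2=\langle z\rangle^{-2}\Pi_PQ$. Thus $\|A_2^*\Pi_P\|\le\langle z\rangle^{-1}$ and
\begin{equation}\label{eq-defect}
\|\Pi_PA_2T\|_1=\langle z\rangle^{-1}d_T(z).
\end{equation}
It follows that the second term has trace norm at most $\chi a^{-2}\langle z\rangle^{-4}d(T)$. In the same way, from $\langle z\rangle^2A_1=P-zQ$, the adjoint of the third term has trace norm at most $(1-\chi)a^{-2}\langle z\rangle^{-4}d(T^*)$. Since $\int_\C\langle z\rangle^{-4}dx\,dy=\pi$, the lemma follows from \eqref{eq-green}.
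\end{proof}

Let $\mathrm{id}$ be the identity channel on an arbitrary auxiliary Hilbert space. The channel $\Phi\otimes\mathrm{id}$ has two Kraus operators and the same functions $p,q$ as $\Phi$. So an estimate that depends only on $\delta(\Phi)$ needs to be proved only for $\Phi$ itself.

\begin{theo}\label{thm-square}
Suppose that $Cr(\Phi)\le2$ and $\dim H_A=\dim H_B<\infty$. Then for every trace-class $T$,
$$
\|(\Phi\otimes\mathrm{id})(T)\|_1\ge\frac{\delta(\Phi)^3}3\|T\|_1\ge\frac{\alpha(\Phi)^3}9\|T\|_1 .
$$
\end{theo}

\begin{proof}
Assume that $\delta=\delta(\Phi)>0$. Where $p>0$, the operator $P_\xi$ is invertible, and so is its tensor product with the identity. Hence all defects vanish. Let $a\to0$ in Lemma \ref{lem-inv}, so that $J_a\to\delta^3/6$. The second inequality follows from Lemma \ref{lem-gap}, since $\alpha\le1$ and $3\cdot2^{3/2}<9$.
\end{proof}

\subsection{The general case}
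Now the defect has to be estimated. This is easy where $q$ is not small. The remaining set covers at most half of the sphere, and on it we use a maximum principle. The barrier is supplied by the next lemma, which is an instance of Talenti's symmetrization argument \cite{Talenti}.

\begin{lem}\label{lem-torsion}
Let $\Omega\subset S^2$ be a smoothly bounded open set of area at most $2\pi$. Let $w$ solve $\Delta_{S^2}w=-1$ in $\Omega$, with $w=0$ on $\partial\Omega$. Then $0\le w\le\log2$.
\end{lem}

\begin{proof}
The minimum principle gives $w\ge0$. Let $\mu(t)$ be the area of $\{w>t\}$. For a regular value $t\in(0,\max w)$, let $\ell(t)$ be the length of $\{w=t\}$. The isoperimetric inequality on $S^2$, the Cauchy--Schwarz inequality, the divergence theorem and the coarea formula give
$$
\mu(t)(4\pi-\mu(t))\le\ell(t)^2\le\int_{w=t}|\nabla w|\int_{w=t}\frac1{|\nabla w|}=-\mu(t)\mu'(t).
$$
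So the increasing function $\log(4\pi-\mu)$ has derivative at least $1$ almost everywhere on $(0,\max w)$. Its values lie between $\log2\pi$ and $\log4\pi$.
\end{proof}

\begin{lem}\label{lem-defect}
Let $0<\delta\le\delta(\Phi)$ and $0<\theta<\delta/2$. Then
$$d(T)\le\theta^{-1}\,2^{1/(2(\delta-\theta)^2)}\,\|\Phi(T)\|_1 .$$
\end{lem}

\begin{proof}
Where $p>0$ we have $\Pi_{P_\xi}\Phi(T)=\Pi_{P_\xi}P_{\xi^\perp}TP_{\xi^\perp}^*$. Hence
\begin{equation}\label{eq-easy}
d_T\le\theta^{-1}\|\Phi(T)\|_1\quad\text{on }\{p>0,\ q\ge\theta\}.
\end{equation}
It remains to treat $\Lambda=\{q<\theta\}$, which we assume to be nonempty. On $\overline\Lambda$ we have $p\ge\delta-\theta$, so $d_T$ is defined and continuous there. The open set $\{q<\delta/2\}$ is disjoint from its antipodal image $\{p<\delta/2\}$, so its area is at most $2\pi$. Choose a smoothly bounded open set $\Omega$ with $\overline\Lambda\subset\Omega\subset\{q<\delta/2\}$, and let $w$ be as in Lemma \ref{lem-torsion}. Fix $K>1/(2(\delta-\theta)^2)$. We claim that $d_T\,e^{-Kw}$ has no positive local maximum in $\Lambda$.

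Suppose that it has one. After a change of Kraus pair, the maximum is at $z=0$. Put $\Pi=\Pi_{A_1}$ and $M=A_2A_1^+$. Then
$$\|M\|\le(\delta-\theta)^{-1},\qquad M\Pi=0,\qquad P=A_1+zA_2=(I+zM)A_1 .$$
For small $z$ define the holomorphic function
$$R(z)=\Pi(I+zM)^{-1}=\Pi-zE(z),\qquad E(z)=\Pi(I+zM)^{-1}M.$$
Since $E\Pi=0$, we have $RR^*=\Pi+|z|^2EE^*$. Therefore
\begin{equation}\label{eq-curv}
\log\|R(z)\|\le\tfrac12\|M\|^2|z|^2+O(|z|^3).
\end{equation}
Moreover $RP=\Pi A_1=0$, so $R=R\Pi_P$. By \eqref{eq-defect},
$$\|R(z)A_2T\|_1\le\|R(z)\|\,d_T(z),\qquad \|R(0)A_2T\|_1=d_T(0).$$
The logarithm of the norm of a holomorphic Banach space valued function is subharmonic. Applying this to $R(z)A_2T$ and using \eqref{eq-curv}, we see that the mean of $\log d_T$ over the circle $|z|=r$ is at least
$$\log d_T(0)-\tfrac12\|M\|^2r^2+O(r^3).$$
At $z=0$ the Euclidean Laplacian is $4\Delta_{S^2}$, so the mean of $w$ over the same circle is $w(0)-r^2+O(r^3)$. Since $K>\frac12\|M\|^2$, the mean of $\log d_T-Kw$ exceeds its value at $0$ for all small $r>0$. This contradiction proves the claim.

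A positive maximum of $d_Te^{-Kw}$ over $\overline\Lambda$ is thus attained at a point where $q=\theta$. By \eqref{eq-easy} and Lemma \ref{lem-torsion}, $d_T\le2^K\theta^{-1}\|\Phi(T)\|_1$ on $\Lambda$. Let $K$ decrease to $1/(2(\delta-\theta)^2)$.
\end{proof}

In geometric terms, \eqref{eq-curv} bounds the curvature of the cokernel bundle of the pencil, in the spirit of Cowen and Douglas \cite{CD}.

\begin{theo}\label{thm-general}
Let $H_A,H_B$ be of any dimension. Suppose that $Cr(\Phi)\le2$ and $\alpha=\alpha(\Phi)>0$. Then for every trace-class $T$,
$$
\|(\Phi\otimes\mathrm{id})(T)\|_1\ge\frac{\alpha^5}{500}\,2^{-1/(2\alpha^2)}\,\|T\|_1 .
$$
\end{theo}

\begin{proof}
By Lemma \ref{lem-gap} we may take $\delta=\alpha/\sqrt{1+\alpha^2}$ in Lemmas \ref{lem-inv} and \ref{lem-defect}. Take $a=\delta/3$ and $\theta=\delta^3/4$. Then $J_a=13\delta^3/162$. Since $(1-t/4)^{-2}\le1+t$ on $[0,1]$, we also have $(\delta-\theta)^{-2}\le\delta^{-2}+1$. As $\|\Phi(T^*)\|_1=\|\Phi(T)\|_1$, the two lemmas give
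$$
\|T\|_1\le\big(7\delta^{-3}+36\sqrt2\,\delta^{-5}2^{1/(2\delta^2)}\big)\|\Phi(T)\|_1\le58\,\delta^{-5}2^{1/(2\delta^2)}\|\Phi(T)\|_1 .
$$
Finally $\delta^{-2}=\alpha^{-2}+1\le2\alpha^{-2}$, so the last constant is at most $464\,\alpha^{-5}2^{1/(2\alpha^2)}$.
\end{proof}

\begin{coro}
Let $\Phi$ be stably phase retrievable, with $Cr(\Phi)\le2$ and $\alpha=\alpha(\Phi)$. Then $\Phi\otimes\mathrm{id}$ is stably phase retrievable. Moreover, every self-adjoint $Y\in B(H_A)$ equals $\Phi^*(F)$ for a self-adjoint $F\in B(H_B)$ with
$$\|F\|\le500\,\alpha^{-5}2^{1/(2\alpha^2)}\|Y\|.$$
If $\dim H_A=\dim H_B<\infty$, then $\|F\|\le9\alpha^{-3}\|Y\|$.
\end{coro}

\begin{proof}
The first assertion is contained in Theorem \ref{thm-general}. By Theorems \ref{thm-general} and \ref{thm-square}, the functional $\Phi(T)\mapsto\tr(TY)$ is well defined and its norm obeys the stated bounds. Extend it by the Hahn--Banach theorem, and take the self-adjoint part of the representing operator.
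\end{proof}

\section{Quantum Channels with Minimal Expansion Coefficient}

In this section we show that both theorems of Section 2 are sharp. To bound $\alpha$ from below in the examples, we need a converse of Lemma \ref{lem-gap}. Its proof uses a Procrustes alignment of the kind familiar from low-rank matrix recovery \cite{Tu}. It also uses the inequality $1-\|\sqrt\rho\sqrt{\rho'}\|_1\le\frac12\|\rho-\rho'\|_1$ for states $\rho,\rho'$ \cite{FG}.

\begin{lem}\label{lem-pure}
Let $\Phi$ be a finite dimensional channel with two Kraus operators. Suppose that $\Phi(I)\le\kappa I$, and that $\max\{p,q\}\ge\gamma>0$ on $S^2$. Then $\alpha=\alpha(\Phi)$ satisfies
$$\alpha^2\ge(2-\kappa-\alpha)\gamma^2 .$$
\end{lem}

\begin{proof}
We may assume that $2-\kappa-\alpha>0$. Choose orthonormal vectors $u,v$ such that $Z=\Phi(\rho_u-\rho_v)$ has trace norm $2\alpha$. Consider the two-column matrices $X=[A_1u,\ A_2u]$ and $Y=[A_1v,\ A_2v]U$, where the $2\times2$ unitary $U$ is chosen so that $X^*Y\ge0$. Then $XX^*=\Phi(\rho_u)$ and $YY^*=\Phi(\rho_v)$. Put $E=X-Y$ and $S=X+Y$. The inequality quoted above gives
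$$\|E\|_2^2=2-2\|X^*Y\|_1\le2\alpha .$$
Let $\xi,\xi^\perp$ be orthonormal eigenvectors of $U$, with eigenvalues $\omega_1,\omega_2$. Then
\begin{equation}\label{eq-align}
\|E\|_2^2=\|P_\xi(u-\omega_1v)\|^2+\|P_{\xi^\perp}(u-\omega_2v)\|^2\ge2\gamma^2 .
\end{equation}
The operator $SS^*+EE^*=2\Phi(\rho_u+\rho_v)$ has trace $4$ and norm at most $2\kappa$. So the smaller eigenvalue of the $2\times2$ matrix $S^*S$ is at least $4-2\alpha-2\kappa$. Now $Z=\frac12(ES^*+SE^*)$, and $S^*E=X^*X-Y^*Y$ is self-adjoint. Hence
$$
\|Z\|_2^2=\tfrac12\|ES^*\|_2^2+\tfrac12\tr\big((S^*E)^2\big)\ge(4-2\alpha-2\kappa)\gamma^2 .
$$
On the other hand, the positive and negative parts of $Z$ both have trace $\alpha$, so $\|Z\|_2^2\le2\alpha^2$.
\end{proof}

Our first example is a coherent direct sum of two channels. One is the optimal cloning channel from $2m$ to $2m+1$ qubits \cite{Werner}. The other is a damping channel, designed so that $q$ is very small on almost a full hemisphere.

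\begin{theo}\label{thm-exp}
Let $m\ge7$ and $h=(2m+2)^{-1/2}$. There is a channel $\Phi$ of Choi rank two, with $\dim H_A=3m+2$ and $\dim H_B=3m+3$, such that
$$
\alpha(\Phi)^2\ge(1-2h)h^2,\qquad \beta(\Phi)\le4h^{-1}e^{5/(2h)}\,2^{-1/(2h^2)} .
$$
\end{theo}

\begin{proof}
Take orthonormal bases $\{e_k\}_{k=0}^{2m}$, $\{e_k'\}_{k=0}^{2m+1}$ and $\{f_k\}_{k=0}^m$ of three spaces. Let $t_k=\min\{kh,\frac12-h\}$, so that $t_0=0$, and define
\begin{align*}
C_1e_k&=h\sqrt{2m+1-k}\;e_k',& C_2e_k&=h\sqrt{k+1}\;e'_{k+1},\\
D_1f_k&=\sqrt{t_k}\;f_{k-1},& D_2f_k&=\sqrt{1-t_k}\;f_k .
\end{align*}
Then $A_i=C_i\oplus D_i$ are the Kraus operators of a channel $\Phi$. The matrix $\Phi(I)$ is diagonal. Its entries are $1-h^2$, then $1-t_k+t_{k+1}$ for $k<m$, and $1-t_m$. So $\Phi(I)\le(1+h)I$.

We claim that $\max\{p,q\}\ge h$. Give the polynomials in $y_1,y_2$ the Fock inner product, for which the monomials are orthogonal and $\|y_1^ay_2^b\|^2=a!\,b!$. Identify $e_k$ and $e_k'$ with the normalized monomials of degrees $2m$ and $2m+1$ in which $y_2$ has exponent $k$. Then $C_i$ is multiplication by $hy_i$. The inner product is invariant under unitary changes of variables, so
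$$s(\xi_1C_1+\xi_2C_2)=s(C_1)=h$$
for every unit vector $\xi$. If $|\xi_2|\ge|\xi_1|$, then also
$$
s(\xi_1D_1+\xi_2D_2)\ge\tfrac1{\sqrt2}\Big(\sqrt{\tfrac12+h}-\sqrt{\tfrac12-h}\Big)\ge h .
$$
One of $\xi,\xi^\perp$ always lies in this hemisphere, which proves the claim. Lemma \ref{lem-pure} gives $\alpha^2\ge(1-h-\alpha)h^2$. Considering the cases $\alpha\ge h$ and $\alpha<h$ separately, we get the first assertion.

For the second, let $X=\sum_{k=0}^mx_k\,e_k\otimes f_k$, where $x_0=1$ and
$$
x_k\sqrt{(2m+1-k)t_k}+x_{k-1}\sqrt{k(1-t_{k-1})}=0\qquad(1\le k\le m).
$$
By this recursion all terms but one cancel in
$$C_1XD_1^*+C_2XD_2^*=x_m\,C_2e_m\otimes D_2f_m .$$
The operator $T=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ is self-adjoint and traceless, with $\|T\|_1\ge2$ and $\|\Phi(T)\|_1\le2|x_m|$. So $\beta(\Phi)\le|x_m|$, where
$$
x_m^2=\binom{2m}m^{-1}\prod_{k=1}^m\frac{1-t_{k-1}}{t_k}.
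$$
Let $1,\dots,J$ be the indices in the product for which $kh<\frac12-h$. They contribute at most $h^{-J}/J!\le e^{1/h}$. The next factor is at most $4$, since $h\le\frac14$. Each later factor equals $(1+2h)/(1-2h)\le e^{8h}$, and there are fewer than $1/(2h^2)$ of them. Finally,
$$\binom{2m}m\ge\frac{4^m}{2m+1}\ge\frac{h^2}4\,2^{1/h^2}.$$
Hence $x_m^2\le16h^{-2}e^{5/h}2^{-1/h^2}$.
\end{proof}

For small $\varepsilon$, take the largest $m$ with $h\ge\varepsilon(1+2\varepsilon)$. Then $(1-2h)h^2\ge\varepsilon^2$ and $h^{-2}=\varepsilon^{-2}+O(1/\varepsilon)$. So Theorems \ref{thm-general} and \ref{thm-exp} prove the first half of \eqref{eq-main}. They also show that it still holds if we only allow $\dim H_B=\dim H_A+1<\infty$.

We turn to equal dimensions. For the proof of Lemma \ref{lem-inv} to be sharp, the cutoff $\chi$ has to oscillate at scale $\delta$ throughout a region of fixed area. We therefore use two interlacing square grids of eigenvalues. The following change of norm removes a logarithmic divergence from the resolvent of such a grid.

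Let $N=2^n$ and $\Gamma=\{a+ib: a,b\in\mathbb Z,\ 0\le a,b<N\}$. On $\ell^2(\Gamma)$ let $(Dx)_j=jx_j$, and let $\one$ be the vector with all entries $1$. A superscript $t$ denotes the transpose.

\begin{lem}\label{lem-grid}
There is a real symmetric matrix $G$ with $N^{-1/2}I\le G\le I$ such that:

(i) $\|GDG^{-1}\|\le CN$.

(ii) If $\dist(\zeta,\Gamma)\ge1/20$ and $r=(\zeta-D)^{-1}$, then
$$\|rG^{-1}\|\le C,\qquad\|Gr\one\|\le C,\qquad|\one^tr^3\one|\le C.$$
\end{lem}

\begin{proof}
For $0\le k\le n$, let $E_k$ be the orthogonal projection that averages over the dyadic squares of side $2^k$ in $\Gamma$. Define $G\ge0$ by
$$G^2=\sum_{k=1}^n2^{-k}(I-E_k)+2^{-n}I .$$
Then $N^{-1}I\le G^2\le I$ and $\|(I-E_k)x\|\le2^{k/2}\|Gx\|$.

(i) Let $D_k$ multiply $x_j$ by the lower left corner of the dyadic square of side $2^k$ that contains $j$. It commutes with $E_k$, and $\|D-D_k\|\le2^{k+1}$. Hence
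$$\|(I-E_k)Dx\|\le2^{k+1}\|x\|+2N\|(I-E_k)x\| .$$
Squaring and summing gives $\|GDx\|^2\le CN\|x\|^2+CN^2\|Gx\|^2\le CN^2\|Gx\|^2$.

(ii) Let $S$ be a dyadic square of side $2^k$, and write
$$x=(I-E_k)x+\sum_{l=k+1}^nE_{l-1}(I-E_l)x+E_nx .$$
The $l$-th summand is constant on the dyadic square of side $2^{l-1}$ that contains $S$. So its restriction to $S$ has norm at most $2^{k-l+1}2^{l/2}\|Gx\|$. Likewise the restriction of $E_nx$ has norm at most $2^{k-n}2^{n/2}\|Gx\|$. Thus $\sum_{j\in S}|x_j|^2\le C2^k\|Gx\|^2$. A disc of radius $2^k$ meets at most nine such squares, so
$$\sum_{|j-\zeta|\le2^k}|x_j|^2\le C2^k\|Gx\|^2 .$$
This is also true for $k>n$, because $\|x\|^2\le N\|Gx\|^2$. Summing over dyadic annuli gives $\|rx\|^2\le C\sum_{k\ge0}4^{-k}2^k\|Gx\|^2$, which is the first estimate.

Let $y=r\one$, so that $y_j=(\zeta-j)^{-1}$. The squares of side $2^k$ that come within distance $2^{k+1}$ of $\zeta$ contribute at most $\sum_{|j-\zeta|\le2^{k+2}}|y_j|^2\le Ck$ to $\|(I-E_k)y\|^2$. On the other squares, $|y_j-(E_ky)_j|\le C2^k|\zeta-j|^{-2}$, so together they contribute at most $C$. Also $\|y\|^2\le Cn$. Therefore $\|Gy\|^2\le C\sum_kk2^{-k}\le C$. The third estimate follows from $\sum_j|\zeta-j|^{-3}\le C$.
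\end{proof}

\begin{prop}\label{prop-sylv}
For every sufficiently large $N=2^n$ there are square matrices $A,B,X$ of the same size such that
$$\|A\|,\|B\|\le\tfrac12,\qquad\sep_\lambda(A,B)\ge c/N,\qquad\|X\|\ge N^3,$$
and $AX-XB$ has rank one and norm at most $1$.
\end{prop}

\begin{proof}
{\it Step 1: the matrices.} On $\C^n$ let $W_\pm e_k=e_{k+1}$ for $k<n$, and $W_\pm e_n=\pm N^{-1}e_1$. These contractions satisfy $W_\pm^n=\pm N^{-1}I$, so
$$
(z-W_\pm)^{-1}=\frac1{z^n\mp N^{-1}}\sum_{k=0}^{n-1}z^{n-1-k}W_\pm^k,\qquad e_n^t(z-W_\pm)^{-1}e_1=\frac1{z^n\mp N^{-1}} .
$$
For $|z|\le\frac34$ the resolvent has norm at most $4/|z^n\mp N^{-1}|$. For $|z|\ge\frac34$ we have $|z^n\mp N^{-1}|\ge|z|^n/3$, so its norm is at most $3\sum_{k=1}^n(4/3)^k\le12N$. Thus
\begin{equation}\label{eq-W}
\|(z-W_\pm)^{-1}\|\le12N\quad\text{whenever }|z^n\mp N^{-1}|\ge\frac1{2N}.
\end{equation}

Let $\eta=1/(8N)$, $\tau_+=0$, $\tau_-=1/10$ and $D_\pm=\eta(D+\tau_\pm)$. On the direct sum of $\C^n$, three copies of $\ell^2(\Gamma)$, and $\C^n$, define
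$$
M_\pm=\begin{pmatrix}
W_\pm&&&&\\
\eta G\one e_n^t&GD_\pm G^{-1}&&&\\
&\eta G^{-1}&D_\pm&&\\
&&\eta G^{-1}&G^{-1}D_\pm G&\\
&&&\eta e_1\one^tG&W_\pm
\end{pmatrix}.
$$
The fourth diagonal block is the transpose of the second, and $\|\one\|=N$. So Lemma \ref{lem-grid} gives $\|M_\pm\|\le C_0$ for an absolute constant $C_0\ge1$.

{\it Step 2: the resolvents.} Write $z=\eta\zeta$. For each $z$, at least one of the two signs satisfies both
$$|z^n\mp N^{-1}|\ge\frac1{2N}\qquad\text{and}\qquad\dist(\zeta-\tau_\pm,\Gamma)\ge\frac1{20}.$$
Indeed, each condition always holds for at least one sign. The first holds for both signs if $|z|\le\frac14$, and the second holds for both if $|z|\ge\frac14$. For such a sign put
$$w=\eta(z-W_\pm)^{-1},\qquad a=e_n^tw,\qquad b=we_1,\qquad r=(\zeta-\tau_\pm-D)^{-1}.$$
Inverting the block bidiagonal matrix gives
\begin{equation}\label{eq-res}
\eta(z-M_\pm)^{-1}=\begin{pmatrix}
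w&&&&\\
Gr\one a&GrG^{-1}&&&\\
r^2\one a&r^2G^{-1}&r&&\\
G^{-1}r^3\one a&G^{-1}r^3G^{-1}&G^{-1}r^2&G^{-1}rG&\\
b\one^tr^3\one a&b\one^tr^3G^{-1}&b\one^tr^2&b\one^trG&w
\end{pmatrix}.
\end{equation}
Every entry is a product of factors taken from $w,a,b,G,r,rG^{-1},Gr\one,\one^tr^3\one$ and their transposes. For example, $G^{-1}r^3\one=(rG^{-1})^t(rG^{-1})(Gr\one)$. These factors are bounded by \eqref{eq-W} and Lemma \ref{lem-grid}. Hence $\sep_\lambda(M_+,M_-)\ge c/N$.

{\it Step 3: the solution.} Let $u$ be the vector $e_1$ of the first summand, and let $v$ be the vector $e_n$ of the last. By Rosenblum's formula \cite{Rosenblum}, the equation $M_+X-XM_-=uv^t$ is solved by
$$X=\frac1{2\pi i}\oint(z-M_+)^{-1}uv^t(z-M_-)^{-1}dz,$$
where the contour winds once around each eigenvalue of $M_+$ and around no eigenvalue of $M_-$. Let $g(\zeta)=\sum_{j\in\Gamma}(\zeta-j)^{-3}$. The lower left entry of \eqref{eq-res} gives the identity of rational functions
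$$v^t(z-M_\pm)^{-1}u=\frac{\eta\,g(\zeta-\tau_\pm)}{(z^n\mp N^{-1})^2}.$$
Therefore
$$
v^tXu=\frac{N^2}{64}\cdot\frac1{2\pi i}\oint\frac{g(\zeta)\,g(\zeta-\frac1{10})}{(1-(2z)^{2n})^2}\,dz .
$$

Around each of the $n$ roots $z_0$ of $z^n=N^{-1}$ we use the circle $z=z_0(1+t)$, $|t|=1/(10n)$. On it both factors $g$ are bounded, and
$$|1-(2z)^{2n}|=|(1+t)^{2n}-1|\ge0.2-(e^{0.2}-1.2)>0.17.$$
These circles have total length less than $1$, so they contribute $O(N^2)$.

Around each eigenvalue $\eta j$, $j\in\Gamma$, we use the circle $|\zeta-j|=1/20$. On it both factors $g$ are bounded and $|2z|^{2n}\le N^{-2}$. As $dz=\eta\,d\zeta$, this circle contributes
$$
\frac N{512}\Big(\tfrac12g''\big(j-\tfrac1{10}\big)+O(N^{-2})\Big)
=\frac N{512}\Big(6\sum_{k\in\Gamma}\big(j-k-\tfrac1{10}\big)^{-5}+O(N^{-2})\Big).
$$
In the sum, the term $k=j$ is $-10^5$. The other terms have total modulus at most $0.9^{-5}\sum_{l\ge1}8l^{-4}<15$. So for large $N$, each of these $N^2$ contributions has real part less than $-1000N$. It follows that $\|X\|\ge|v^tXu|\ge N^3$.

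The matrices $A=M_+/(2C_0)$ and $B=M_-/(2C_0)$ now have all the required properties.
\end{proof}

\begin{theo}\label{thm-cubic}
For every sufficiently large $N=2^n$ there is a channel $\Phi$ of Choi rank two, with $H_A=H_B$ finite dimensional, such that $\alpha(\Phi)\ge c/N$ and $\beta(\Phi)\le N^{-3}$.
\end{theo}

\begin{proof}
With $A,B,X$ from Proposition \ref{prop-sylv}, let
$$K_1=A\oplus I,\qquad K_2=I\oplus(-B^*),\qquad S=K_1^*K_1+K_2^*K_2 .$$
Then $S$ is block diagonal and $I\le S\le\frac54I$. The operators $A_i=K_iS^{-1/2}$ define a channel with $\Phi(I)\le K_1K_1^*+K_2K_2^*\le\frac54I$. We have
$$
K_1+zK_2=(A+z)\oplus(I-zB^*),\qquad K_2-\bar zK_1=(I-\bar zA)\oplus\big(-(B+z)^*\big).
$$
For $|z|\le1$ the blocks $I-zB^*$ and $I-\bar zA$ are bounded below by $\frac12$, and so $\max\{p,q\}\ge c/N$ there. The antipodal map interchanges $p$ and $q$, so this holds on the whole sphere. By Lemma \ref{lem-pure} with $\kappa=\frac54$, we get $\alpha(\Phi)\ge c/N$.

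The operator $T=S^{1/2}\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)S^{1/2}$ is self-adjoint and traceless, and $\|T\|_1\ge2\|X\|_1\ge2N^3$. The only nonzero blocks of $\Phi(T)$ are $AX-XB$ and its adjoint. Hence $\|\Phi(T)\|_1\le2$.
\end{proof}

For small $\varepsilon$, take the largest power $N$ of two with $c/N\ge\varepsilon$. Then Theorems \ref{thm-square} and \ref{thm-cubic} prove the second half of \eqref{eq-main}. The same arguments compare the two separations of Section 1.2.

\begin{coro}
Let $A,B$ be square matrices of any sizes with $\|A\|,\|B\|\le1$. Then
$$\sep(A,B)\ge\tfrac1{27}\sep_\lambda(A,B)^3 .$$
Conversely, there are such pairs with arbitrarily small positive $\sep_\lambda$ and $\sep\le C\sep_\lambda^3$. Both statements remain true if $\sep$ is defined by any unitarily invariant norm.
\end{coro}

\begin{proof}
Assume that $\delta=\sep_\lambda(A,B)>0$, and note that $\delta\le2$. Repeat the proof of Lemma \ref{lem-inv} with $\chi(z)=\phi(s(A-z))$ and
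$$F(z)=\chi\,(z-A)^{-1}X+(1-\chi)\,X(z-B)^{-1}.$$
Then $zF(z)\to X$ at infinity, and $\dbar F=(\dbar\chi)(z-A)^{-1}(AX-XB)(z-B)^{-1}$. This is supported in the disc $|z|\le3$. Since $s(A-z)$ is $1$-Lipschitz, any unitarily invariant norm of $\dbar F$ is at most $1/(2J_a)$ times that of $AX-XB$. Integrating and letting $a\to0$ gives the constant $27/\delta^3$.

The pairs in Proposition \ref{prop-sylv} have $\sep\le N^{-3}$ in every unitarily invariant norm, because $AX-XB$ has rank one. They have $\sep_\lambda\ge c/N$, and $\sep_\lambda\le3/N$ by the first part.
\end{proof}

\begin{rem}
In infinite dimensions, injectivity on pure states cannot replace stability in Theorem \ref{thm-general}. Apply the construction of Theorem \ref{thm-cubic} to $A=B=V/2$, where $V$ is the Volterra operator on $L^2[0,1]$. Neither $V$ nor $V^*$ has an eigenvalue, so every $P_\xi$ is injective. If $\Phi(\rho_u)=\Phi(\rho_v)$ for orthonormal $u,v$, then $E=0$ in the proof of Lemma \ref{lem-pure}, which contradicts the equality in \eqref{eq-align}. So $\Phi$ is one-to-one on pure states. But $X=V^2$ is of trace class and $AX=XB$, so $\Phi$ is not injective.
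\end{rem}

\end{document}
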